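# A Short Proof of Performative Stability on Multiplex Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Wang, Yau & Wai (2023) on multi-agent performative prediction (Multi-PP) games. The theorem states that, under an explicit condition on an agent network and a population network, there is a unique performative stable equilibrium (PSE) and repeated retraining converges to it linearly. We place two retraining problems on one probability space and subtract their objectives. The difference is Lipschitz, and this one estimate accounts for both networks. The proof recovers the original condition and rate without first-order optimality conditions, gradients of expected risks, or Wasserstein duality. The same estimate gives a condition for a unique Nash equilibrium (NE) and the exact worst-case condition for the existence of a PSE.

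## 1. Introduction

A deployed prediction model often changes the data on which its successor is trained. Perdomo et al. (2020) call this *performative prediction*. They showed that retraining a strongly convex model converges if the data react weakly enough.

With several learners, the feedback can travel along two networks. On an *agent network* $\mathcal G^{\mathsf A}$, each learner pulls its model toward those of its neighbors, as in personalized learning (Bellet et al., 2018). On a *population network* $\mathcal G^{\mathsf P}$, each learner's data react to the models deployed nearby. Wang et al. (2023) introduced this Multi-PP game. Their main result, Theorem 3.3, guarantees convergence to a unique PSE when two terms, one for each network, sum to less than one.

Their proof compares gradients of expected risks. It imports a Wasserstein bound for these gradients, extends that bound to weighted stacks of gradients, and carries the graph regularizer through the optimality conditions. We ask: *how much of this is needed if one compares the risks themselves?* Our contributions are as follows.

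- We prove the theorem at full strength, including heterogeneous agents, weighted directed networks, and losses that are merely convex. The complete proof is Appendix A. Beyond elementary calculus and convexity, it uses only Banach's fixed-point theorem.
- We derive a sufficient condition for a unique NE from the same estimate.
- We show that the proof's bound for each agent is sharp in the worst case. It determines exactly which networks and constants guarantee a PSE.

The first item is the purpose of the paper and does not depend on the other two.

**Related Works:** The plan of showing that retraining is a contraction is due to Perdomo et al. (2020), and we keep it. Hardt & Mendler-Dünner (2023) give a compact single-agent proof, and Anagnostides et al. (2026) treat general norms. Narang et al. (2022, Theorem 2) cover several agents with a complete population network and no graph regularizer. All of these proofs combine first-order optimality with the dual description of the Wasserstein distance.

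Bounding each player's response separately is standard in network games (Parise & Ozdaglar, 2019). Mahrous & Di Pietro (2026) do this for performative prediction and obtain a spectral threshold by a short argument. They assume a bound on the expected gradients at the outset, and their result does not imply the theorem considered here (see Section 4).

Our ingredients are known. Comparing the minimizers of two functions whose difference is Lipschitz is classical in perturbation analysis (Bonnans & Shapiro, 2000, Proposition 4.32) and in algorithmic stability (Bousquet & Elisseeff, 2002; Shalev-Shwartz et al., 2009). For one agent without a graph regularizer, our Lipschitz estimate is Lemma 2.2 of Drusvyatskiy & Xiao (2022), who deduce it from the bound on expected gradients. The simplification here is to obtain the estimate directly, for both networks at once, and to use it in place of that bound.

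## 2. Problem Setup

We use the model of Wang et al. (2023). Agent $i\in[n]$ chooses $\theta_i\in\mathbb R^{p_i}$, and $\theta=[\theta_1;\dots;\theta_n]\in\mathbb R^p$ is the joint model. The networks $\mathcal G^{\mathsf A}$ and $\mathcal G^{\mathsf P}$ have adjacency matrices $A,P\in\mathbb R_+^{n\times n}$, with $A_{ii}=0$ and $\sum_jA_{ij}=1$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.

When $\theta$ is deployed, agent $i$ draws samples from a distribution $\mathcal D_i(\theta)$ on a metric space $(\mathcal Z_i,d)$. A candidate model $x\in\mathbb R^{p_i}$ has sampled risk

$$
f_i(x,\theta;z):=\ell_i(x;z)+\frac{\rho_i}{2}\sum_{j}A_{ij}\|x-\theta_j\|^2,\qquad \rho_i\ge0, \tag{1}
$$

and expected risk

$$
R_i(x;\theta):=\mathbb E_{Z\sim\mathcal D_i(\theta)}\,f_i(x,\theta;Z). \tag{2}
$$

As the definition of the game requires, these expectations are finite and $p_i=p_j$ whenever $\rho_iA_{ij}>0$. Terms with a zero coefficient are omitted.

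**Assumption 2.1.** For each $i$ there are $\mu_i\ge0$ and $L_i>0$ such that every $\ell_i(\cdot;z)$ is $C^1$ and $\mu_i$-strongly convex, and

$$
\|\nabla\ell_i(x;z)-\nabla\ell_i(x;z')\|\le L_i\,d(z,z')\quad\text{for all }x,z,z'.
$$

Wang et al. also assume that $\nabla\ell_i$ is Lipschitz in $x$, which we do not need.

The distance $W_1(\mathcal D,\mathcal D')$ is the infimum of $\mathbb E\,d(Z,Z')$ over all *couplings*, that is, jointly distributed pairs with $Z\sim\mathcal D$ and $Z'\sim\mathcal D'$.

**Assumption 2.2.** For each $i$ there is $\varepsilon_i\ge0$ such that

$$
W_1\big(\mathcal D_i(\theta),\mathcal D_i(\theta')\big)\le\varepsilon_i\sqrt{\textstyle\sum_jP_{ij}\|\theta_j-\theta_j'\|^2}\quad\text{for all }\theta,\theta'.
$$

We use two abbreviations, the second for $w\in\mathbb R^n$:

$$
\tau_i:=\mu_i+\rho_i,\qquad K_i(w):=L_i\varepsilon_i\sqrt{\textstyle\sum_jP_{ij}w_j^2}+\rho_i\sum_jA_{ij}w_j. \tag{3}
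$$

The rows of $A$ sum to one, so $R_i(\cdot;\theta)$ is $\tau_i$-strongly convex. The quantity $K_i(w)$ will bound the change in the slope of this risk when each agent $j$ moves a distance $w_j$.

## 3. Equilibria of the Multi-PP Game

The two equilibrium concepts differ in whether an agent anticipates its own effect on the data.

**Definition 3.1.** A joint model $\theta$ is a *PSE* if $\theta_i$ minimizes $R_i(\cdot;\theta)$ for every $i$.

**Definition 3.2.** Let $F_i(\theta):=R_i(\theta_i;\theta)$. A joint model $\theta$ is an *NE* if no agent $i$ can decrease $F_i$ by changing $\theta_i$ alone.

### 3.1. Performative Stable Equilibrium (PSE)

Suppose that every $\tau_i>0$. A finite strongly convex function on $\mathbb R^{p_i}$ is continuous and coercive, and has exactly one minimizer. Repeated risk minimization (RRM) is therefore well defined:

$$
\theta^{t+1}=\mathcal T(\theta^t),\qquad \mathcal T_i(\theta):=\operatorname*{arg\,min}_{x}R_i(x;\theta). \tag{4}
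$$

The PSEs are exactly the fixed points of $\mathcal T$. The following is the main theorem, and its proof is in Appendix A.

**Theorem 3.3** (Wang et al., 2023, Theorem 3.3). *Let Assumptions 2.1 and 2.2 hold, with $\mu_i+\rho_i>0$ for all $i$. If*

$$
q:=\sqrt{\max_{j\in[n]}\sum_{i=1}^n\frac{P_{ij}L_i^2\varepsilon_i^2}{(\mu_i+\rho_i)^2}}+\left\|\operatorname{Diag}\Big(\frac{\rho_i}{\mu_i+\rho_i}\Big)A\right\|<1, \tag{5}
$$

*then* (i) *the game has a unique PSE $\theta^{\rm pse}$, and* (ii) *from any $\theta^0$, the RRM iterates satisfy*

$$
\|\theta^t-\theta^{\rm pse}\|\le q^t\,\|\theta^0-\theta^{\rm pse}\|. \tag{6}
$$

The idea is that replacing $\theta$ by $\theta'$ changes the objective of agent $i$ by a $K_i(w)$-Lipschitz function, where $w_j=\|\theta_j-\theta_j'\|$. Both objectives have curvature at least $\tau_i$, so their minimizers satisfy

$$
\|\mathcal T_i(\theta)-\mathcal T_i(\theta')\|\le K_i(w)/\tau_i. \tag{7}
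$$

Taking the Euclidean norm over $i$ turns the two terms of $K_i$ into the two terms of $q$.

**Comparison with the Known Proof.** Both proofs end with Banach's theorem. The earlier steps compare as follows.

| Step in Wang et al. (2023) | In this paper |
|---|---|
| Differentiate under the expectation, write the optimality conditions, and apply strong monotonicity | Compare risk values at the two minimizers |
| Import a Wasserstein bound for expected gradients (their Lemma B.1) | An average of Lipschitz functions is Lipschitz |
| Rearrange the regularizer inside inner products (leading to their (27)–(28)) | Its quadratic term cancels on subtraction |
| Bound weighted stacks of vectors with Hadamard and Kronecker products (their Lemma B.2 and (29)–(31)) | One triangle inequality in $\mathbb R^n$ |

The first two steps also occur in the proofs of special cases by Narang et al. (2022) and Hardt & Mendler-Dünner (2023).

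Removing these steps also weakens the hypotheses. We use differentiability only to see that $\ell_i(\cdot;z)-\ell_i(\cdot;z')$ is $L_i\,d(z,z')$-Lipschitz. The theorem therefore holds for nonsmooth $\mu_i$-strongly convex losses with this property. An example is $\ell_i(x;z)=\frac12(x-1)^2+z|x|$ with $z\ge0$, whose expected risk need not have a gradient at its minimizer.

### 3.2. Nash Equilibrium (NE)

For the NE we work, as Wang et al. do, with a smooth game that satisfies a monotonicity hypothesis (cf. their Assumptions 3.6 and 3.7).

**Assumption 3.4.** The partial gradients $G_i(x;\theta):=\nabla_xR_i(x;\theta)$ and $H_i(x;\theta):=\nabla_{\theta_i}R_i(x;\theta)$ exist and are continuous. Moreover, for all $\theta,\theta'$,

$$
\sum_i\big\langle H_i(\theta_i;\theta)-H_i(\theta_i;\theta'),\,\theta_i-\theta_i'\big\rangle\ge0. \tag{8}
$$

**Theorem 3.5.** *Let Assumptions 2.1, 2.2 and 3.4 hold. If*

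$$
\sqrt{\max_j\sum_iP_{ij}L_i^2\varepsilon_i^2}+\|\operatorname{Diag}(\rho_i)A\|<\min_i\big(\tau_i-L_i\varepsilon_i\sqrt{P_{ii}}\big), \tag{9}
$$

*then $\Phi:=[\nabla_{\theta_i}F_i]_{i=1}^n$ is strongly monotone and the game has a unique NE.*

The proof is in Appendix B. For $P\in\{0,1\}^{n\times n}$ this contains Theorem 3.8 of Wang et al., because the right side of (9) is at least $\min_i\mu_i+\min_i\rho_i-\max_iL_i\varepsilon_i$. For general weights, their printed condition has $P_{ij}^2$ where their derivation produces $P_{ij}$, and we claim only (9).

## 4. Case Study: A Worst-Case Quadratic Game

We now show that (7) loses nothing in the worst case. Fix $A$, $P$ and the constants $\mu_i,\rho_i,L_i,\varepsilon_i$, with every $\tau_i>0$. Consider the scalar game with deterministic samples

$$
\ell_i(x;z)=\frac{\mu_i}{2}x^2-L_izx,\qquad Z_i=1+\varepsilon_i\sqrt{\textstyle\sum_jP_{ij}\theta_j^2}. \tag{10}
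$$

It satisfies Assumption 2.1 by inspection and Assumption 2.2 by the reverse triangle inequality. It also satisfies the joint Lipschitz assumption of Wang et al. whenever $\mu_i\le L_i$, an inequality which that assumption forces.

**Proposition 4.1.** *The following are equivalent.*

*(a) There is $v\in\mathbb R^n$ with $v_i>0$ and $K_i(v)<\tau_iv_i$ for all $i$.*

*(b) Every game satisfying Assumptions 2.1 and 2.2 with these networks and constants has a unique PSE, and RRM converges to it linearly.*

*(c) The game (10) has a PSE.*

The proof is in Appendix C.

**Effects of Cooperation.** With $v=\mathbf 1$, condition (a) becomes

$$
L_i\varepsilon_i\sqrt{\textstyle\sum_jP_{ij}}<\mu_i\quad\text{for all }i, \tag{11}
$$

which involves neither $A$ nor the $\rho_i$. Suppose that the constants are common to all agents and that $P$ is symmetric with largest row sum $D$. Then (5) reads $L\varepsilon\sqrt D<\mu-\rho(\|A\|-1)$. By (11), the term $\rho(\|A\|-1)$ can be dropped in this case, for every agent network.

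**Comparison with the Spectral Threshold.** Mahrous & Di Pietro (2026) assume that the expected gradient of agent $i$ changes by at most $\sum_ja_{ij}w_j$. They require the matrix $[a_{ij}/\mu_i]$ to have spectral radius below one. Take (10) with common constants, $\rho=0$ and $P=\mathbf 1\mathbf 1^\top$. Moving one coordinate away from $\theta=0$ shows that every $a_{ij}\ge L\varepsilon$. Their condition thus requires $nL\varepsilon<\mu$, whereas (5) requires only $\sqrt n\,L\varepsilon<\mu$. This is why we keep the square root in $K_i$.

**Conclusions.** The stability theorem for Multi-PP games follows from the fact that two retraining objectives differ by a Lipschitz function. The same fact gives a condition for a unique NE and the exact worst-case condition for a PSE. We have not revisited the stochastic gradient analysis of Wang et al.

## A. Proof of Theorem 3.3

Recall that a $\tau$-strongly convex function $R$ with minimizer $u$ satisfies

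$$
R(x)-R(u)\ge\tfrac\tau2\|x-u\|^2. \tag{12}
$$

Indeed, $R(u)\le R((1-s)u+sx)\le(1-s)R(u)+sR(x)-\frac\tau2s(1-s)\|x-u\|^2$ for $0<s<1$. Subtract $R(u)$, divide by $s$, and let $s\to0$.

*Proof.* Fix $\theta,\theta'$ and put $w_j:=\|\theta_j-\theta_j'\|$. For an agent $i$, take any coupling $(Z,Z')$ of $\mathcal D_i(\theta)$ and $\mathcal D_i(\theta')$. On subtracting the sampled risks, the terms in $\|x\|^2$ cancel:

$$
f_i(x,\theta;Z)-f_i(x,\theta';Z')=\ell_i(x;Z)-\ell_i(x;Z')-\rho_i\sum_jA_{ij}\langle\theta_j-\theta_j',x\rangle+\text{const}.
$$

By Assumption 2.1 and the mean value inequality, this function of $x$ is Lipschitz with constant $L_i\,d(Z,Z')+\rho_i\sum_jA_{ij}w_j$. Take expectations, and then the infimum over couplings. By Assumption 2.2,

$$
g:=R_i(\cdot;\theta)-R_i(\cdot;\theta')\quad\text{is }K_i(w)\text{-Lipschitz}. \tag{13}
$$

Let $u=\mathcal T_i(\theta)$ and $u'=\mathcal T_i(\theta')$. Adding (12) for the two risks gives

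$$
\begin{aligned}
\tau_i\|u-u'\|^2&\le\big[R_i(u';\theta)-R_i(u;\theta)\big]+\big[R_i(u;\theta')-R_i(u';\theta')\big]\\
&=g(u')-g(u)\le K_i(w)\,\|u-u'\|.
\end{aligned}
$$

Hence $\|u-u'\|\le K_i(w)/\tau_i$, which is (7). By the triangle inequality in $\mathbb R^n$,

$$
\|\mathcal T(\theta)-\mathcal T(\theta')\|\le\sqrt{\sum_jw_j^2\sum_i\frac{P_{ij}L_i^2\varepsilon_i^2}{\tau_i^2}}+\Big\|\operatorname{Diag}\Big(\frac{\rho_i}{\tau_i}\Big)Aw\Big\|\le q\|w\|=q\|\theta-\theta'\|.
$$

Since $q<1$, Banach's theorem gives a unique fixed point $\theta^{\rm pse}$ of $\mathcal T$. Taking $\theta'=\theta^{\rm pse}$ and iterating gives (6). ∎

## B. Proof of Theorem 3.5

*Proof.* The derivation of (13) did not use $\tau_i>0$ or (5). With $w_j=\|\theta_j-\theta_j'\|$, it says that

$$
|R_i(x;\theta)-R_i(x;\theta')-R_i(y;\theta)+R_i(y;\theta')|\le K_i(w)\|x-y\|.
$$

Read as a Lipschitz bound in $x$, this gives

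$$
\|G_i(x;\theta)-G_i(x;\theta')\|\le K_i(w). \tag{14}
$$

If $\theta$ and $\theta'$ differ only in block $i$, then $K_i(w)=L_i\varepsilon_i\sqrt{P_{ii}}\,w_i$, because $A_{ii}=0$. Read as a Lipschitz bound in $\theta_i$, the same inequality therefore gives

$$
\|H_i(x;\theta)-H_i(y;\theta)\|\le L_i\varepsilon_i\sqrt{P_{ii}}\,\|x-y\|. \tag{15}
$$

By the chain rule, $\Phi_i(\theta)=G_i(\theta_i;\theta)+H_i(\theta_i;\theta)$. For arbitrary $\theta,\theta'$, write

$$
\begin{aligned}
\Phi_i(\theta)-\Phi_i(\theta')={}&[G_i(\theta_i;\theta')-G_i(\theta_i';\theta')]+[G_i(\theta_i;\theta)-G_i(\theta_i;\theta')]\\
&+[H_i(\theta_i;\theta')-H_i(\theta_i';\theta')]+[H_i(\theta_i;\theta)-H_i(\theta_i;\theta')].
\end{aligned}
$$

Take the inner product with $\theta_i-\theta_i'$ and sum over $i$. Apply strong convexity, (14), (15) and (8) to the four brackets, in that order. This gives

$$
\langle\Phi(\theta)-\Phi(\theta'),\theta-\theta'\rangle\ge\sum_i\big(\tau_i-L_i\varepsilon_i\sqrt{P_{ii}}\big)w_i^2-\sum_iK_i(w)w_i.
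$$

By the Cauchy–Schwarz and triangle inequalities, the last sum is at most $\|w\|^2$ times the left side of (9). Thus $\Phi$ is strongly monotone.

Restricting this inequality to block $i$ shows that $F_i$ is convex in $\theta_i$, so the NEs are exactly the zeros of $\Phi$. A continuous strongly monotone map $\mathbb R^p\to\mathbb R^p$ has exactly one zero (Facchinei & Pang, 2003, Theorem 2.3.3(b)). ∎

## C. Proof of Proposition 4.1

*Proof.* (a)⇒(b). We use the weighted maximum norm $\|\theta\|_v:=\max_j\|\theta_j\|/v_j$, as in Parise & Ozdaglar (2019) and Mahrous & Di Pietro (2026). Each $K_i$ is nondecreasing and positively homogeneous on $\mathbb R^n_+$, and $w_j\le v_j\|\theta-\theta'\|_v$. Hence (7) gives

$$
\|\mathcal T(\theta)-\mathcal T(\theta')\|_v\le\max_i\frac{K_i(v)}{\tau_iv_i}\;\|\theta-\theta'\|_v.
$$

The factor is less than one, so Banach's theorem applies.

(b)⇒(c). The game (10) satisfies both assumptions.

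(c)⇒(a). Minimizing the quadratic risks shows that a PSE $\theta$ of (10) satisfies

$$
\tau_i\theta_i=L_i+K_i(\theta)\quad\text{for all }i.
$$

Let $\theta_k$ be its smallest coordinate. Then $K_k(\theta)\ge\rho_k\theta_k$, so $\mu_k\theta_k\ge L_k>0$. Thus every coordinate of $\theta$ is positive, and $v=\theta$ satisfies (a). ∎
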